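# Short Proofs of Optimality in System Identification under Approximability Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the two main theorems of Ettehad and Foucart on the optimal recovery of transfer functions, one set in the Hardy Hilbert space and the other in the disc algebra. Both receive short, self-contained proofs at full strength. In the Hardy space, optimality is read from two linear equations, with no variational problem and no matrix factorization. In the disc algebra, a worst-case transfer function is built from duality in $\mathbb C^m$ and a rational function given in closed form, so the Rudin–Carleson theorem is no longer needed.

*Key words and phrases:* optimal recovery, approximability models, Hardy spaces, disc algebra, boundary interpolation.

*AMS classification:* 93B30, 41A65, 30E05, 30H10.

## 1 Background and Motivation

Finitely many measurements never determine a transfer function, so any guarantee on its recovery depends on prior information. In the worst-case approach to system identification [9], which follows the theory of optimal recovery [11], this information is a model set, and an algorithm is judged by its largest error over that set. Ettehad and Foucart [5] took as model set the functions within a given distance of a finite-dimensional space. They obtained linear optimal algorithms for identification in $\mathcal H_2(\mathbb D)$ [5, Theorem 1] and for point estimation in the disc algebra [5, Theorem 3].

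Each of these theorems was derived from a general theory. For Hilbert spaces, the algorithm was proposed in [10] and shown to be optimal in [1]. Its matrix form was computed in [5], and more briefly in [8, Theorem 2], both times from the variational description in [1]. For linear functionals on Banach spaces, [4] reduced optimal estimation to the minimization of a dual norm, and a second derivation appears in [7, Section 4]. In the disc algebra, [5] evaluated this norm by the Rudin–Carleson theorem. A textbook account of the general theory is given in [6, Chapters 9 and 10].

The aim of this note is to reach the two theorems without passing through that theory. Since they have equal standing in [5], both are proved. The only outside facts used are elementary Hilbert-space geometry, the Rayleigh-quotient formula for a smallest eigenvalue, and the Hahn–Banach theorem in $\mathbb C^m$.

The note is organized in the following way. Section 2 fixes the setting and reduces optimality to one inequality. Sections 3 and 4 establish this inequality in $\mathcal H_2(\mathbb D)$ and in the disc algebra, and each ends with an application to measurements on a circle. Section 5 compares the proofs with the earlier ones.

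## 2 Problem Formulation

An element $F$ of a complex normed space $\mathcal X$ is observed through
$$y=\mathcal L(F)=(\ell_1(F),\dots,\ell_m(F))\in\mathbb C^m,$$
where $\ell_1,\dots,\ell_m\in\mathcal X^*$ are linearly independent. Let $\mathcal V\subseteq\mathcal X$ be a subspace with basis $(V_1,\dots,V_n)$, $n\ge1$, and let $\varepsilon>0$. The target is $Q(F)$, where $Q$ is a linear map from $\mathcal X$ to a normed space $\mathcal Y$. The error of an arbitrary map $A:\mathbb C^m\to\mathcal Y$ is
$$E(A):=\sup\{\|Q(F)-A(\mathcal L(F))\| : \operatorname{dist}(F,\mathcal V)\le\varepsilon\},$$
and $A$ is called *optimal* if it minimizes $E$. The compatibility indicator is
$$\mu:=\sup\{\|Q(U)\| : U\in\ker(\mathcal L),\ \operatorname{dist}(U,\mathcal V)\le1\}.$$
By homogeneity, this is the supremum of $\|Q(U)\|/\operatorname{dist}(U,\mathcal V)$ over $\ker(\mathcal L)$, as in [5].

We first recall the classical lower bound (see [11]). If $U$ is admissible in the definition of $\mu$, then $\varepsilon U$ and $-\varepsilon U$ belong to the model set and both have zero data. Hence
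$$2\varepsilon\|Q(U)\|\le\|Q(\varepsilon U)-A(0)\|+\|Q(-\varepsilon U)-A(0)\|\le 2E(A),$$
so $E(A)\ge\mu\varepsilon$ for every $A$. Consequently, a map $A$ is optimal, with error exactly $\mu\varepsilon$, as soon as
$$\|Q(F)-A(\mathcal L(F))\|\le\mu\,\operatorname{dist}(F,\mathcal V)\qquad\text{for all }F\in\mathcal X. \tag{1}$$

It remains to compute $\mu$ and to check (1) in two situations. Here $\mathbb D$ is the open unit disc and $\mathbb T$ is its boundary.

(i) $\mathcal X=\mathcal H_2(\mathbb D)$ is the Hilbert space of power series with square-summable coefficients, and $Q$ is the identity.

(ii) $\mathcal X=\mathcal A(\mathbb D)$ is the space of functions analytic on $\mathbb D$ and continuous on $\overline{\mathbb D}$, with norm $\|F\|_\infty=\max_{\mathbb T}|F|$, and $Q,\ell_1,\dots,\ell_m$ are evaluations at points of $\mathbb T$.

## 3 Optimal Identification in $\mathcal H_2(\mathbb D)$

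The proofs in [1, 5, 8] start from the data-consistent function closest to $\mathcal V$ and derive an orthogonality property by varying it. This property is already visible in the formula for the algorithm, so the minimization can be skipped. Two known ingredients are retained. One is the Pythagorean identity (5) below, which is [1, (2.6)]. The other is the symmetry of the angle between two subspaces, which is classical (see e.g. [13]) and underlies the relation $\mu=1/\beta$ stated in [1, Section 1.3].

### 3.1 Optimal performance and algorithm

Take $(V_1,\dots,V_n)$ orthonormal and write $\ell_k=\langle\,\cdot\,,L_k\rangle$. Define $G\in\mathbb C^{m\times n}$ and $H\in\mathbb C^{m\times m}$ by
$$G_{k,j}=\ell_k(V_j),\qquad H_{k,j}=\ell_k(L_j).$$
With $V[c]:=\sum_j c_jV_j$ and $W[d]:=\sum_k d_kL_k$, these definitions say that
$$\mathcal L(V[c])=Gc,\qquad \mathcal L(W[d])=Hd,\qquad \langle F,W[d]\rangle=d^*\mathcal L(F). \tag{2}$$
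In particular, every $W[d]$ is orthogonal to $\ker(\mathcal L)$, and $H$ is positive definite because $d^*Hd=\|W[d]\|^2$.

**Theorem 1** ([5, Theorem 1])**.** In situation (i), the indicator is
$$\mu=\lambda_{\min}(G^*H^{-1}G)^{-1/2},$$
with the convention $0^{-1/2}=\infty$. When it is finite, set
$$c^\star=(G^*H^{-1}G)^{-1}G^*H^{-1}y,\qquad d^\star=H^{-1}(y-Gc^\star).$$
Then $A^{\rm opt}(y):=V[c^\star]+W[d^\star]$ is optimal among all maps from $\mathbb C^m$ to $\mathcal H_2(\mathbb D)$, and its error is $\mu\varepsilon$.

*Proof.* Given $c\in\mathbb C^n$, put $d=H^{-1}Gc$. By (2), $V[c]-W[d]$ lies in $\ker(\mathcal L)$, to which $W[d]$ is orthogonal. Thus
$$\operatorname{dist}(V[c],\ker(\mathcal L))^2=\|W[d]\|^2=c^*G^*H^{-1}Gc. \tag{3}$$
For unit vectors $U$ and $V$, the squared distance from either one to the line spanned by the other is $1-|\langle U,V\rangle|^2$. Letting $U$ and $V$ range over the unit spheres of $\ker(\mathcal L)$ and $\mathcal V$, both nonempty, we get
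$$\frac1{\mu^2}=\inf_U\operatorname{dist}(U,\mathcal V)^2=\inf_{U,V}\big(1-|\langle U,V\rangle|^2\big)=\inf_V\operatorname{dist}(V,\ker(\mathcal L))^2. \tag{4}$$
By (3) and $\|V[c]\|=\|c\|_2$, the last quantity is $\lambda_{\min}(G^*H^{-1}G)$.

Next, let $y=\mathcal L(F)$. The definitions of $d^\star$ and $c^\star$ give
$$Gc^\star+Hd^\star=y,\qquad G^*d^\star=0.$$
By (2), the first equation puts the error $U:=F-A^{\rm opt}(y)$ in $\ker(\mathcal L)$, so $W[d^\star]\perp U$. The second says that $W[d^\star]\perp\mathcal V$. Since $F=U+V[c^\star]+W[d^\star]$, it follows that
$$\operatorname{dist}(F,\mathcal V)^2=\operatorname{dist}(U,\mathcal V)^2+\|W[d^\star]\|^2\ge\|U\|^2/\mu^2. \tag{5}$$
This is (1). $\square$

**Remark.** Finiteness of $\mu$ is not an added hypothesis. By the first assertion, it is equivalent to the existence of the inverse that defines $c^\star$. When $\mu=\infty$, every algorithm has infinite error.

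### 3.2 Equispaced points on an inner circle

The value of $\mu$ for equispaced points was found in [5] by diagonalizing a circulant matrix. It also follows directly from (4). Let $\mathcal P_n$ be the space of polynomials of degree less than $n$.

**Proposition 2** ([5, Proposition 2])**.** Let $0<r<1$, let $\ell_k$ be evaluation at $\zeta_k=re^{2\pi i(k-1)/m}$, and let $\mathcal V=\mathcal P_n$ with $1\le n\le m$. Then $\mu=(1-r^{2m})^{-1/2}$.

*Proof.* For $V\in\mathcal P_n$, consider
$$W(z):=\frac{1-r^{2m}}{1-r^mz^m}\,V(z)=(1-r^{2m})\sum_{t\ge0}r^{mt}z^{mt}V(z).$$
This function agrees with $V$ at every $\zeta_k$. By partial fractions, it is a combination of the representers $L_k(z)=1/(1-\overline{\zeta_k}z)$, so it is orthogonal to $\ker(\mathcal L)$. The terms of the series involve disjoint sets of monomials, whence
$$\operatorname{dist}(V,\ker(\mathcal L))^2=\|W\|^2=(1-r^{2m})\|V\|^2.$$
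Now apply (4). $\square$

## 4 Optimal Estimation in $\mathcal A(\mathbb D)$

In the disc algebra, the upper bound on the error is a triangle inequality, and the work lies in the lower bound. We obtain it from a single function $V-R$, where $V\in\mathcal V$ and $R$ has norm at most one and the same data as $V$. Functions of this form occur in the proof of [5, Lemma 4], with $R$ supplied by the Rudin–Carleson theorem. Here $R$ is given by a formula.

### 4.1 Optimal performance and algorithm

The next lemma is the known finite case of the Rudin–Carleson theorem. The idea of multiplying factors that each handle one node goes back to the work of Cantor and Phelps [3] and Younis [14] on unimodular values (see [2] for later developments). The factors below accommodate every value in the closed disc, which is what the construction of $V-R$ requires.

**Lemma 3.** Let $\zeta_0,\dots,\zeta_m\in\mathbb T$ be distinct and let $w_0,\dots,w_m\in\overline{\mathbb D}$. There is a rational function $R\in\mathcal A(\mathbb D)$ with $\|R\|_\infty\le1$ and $R(\zeta_k)=w_k$ for all $k$.

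*Proof.* Set $R_k:=1$ if $w_k=1$. Otherwise, set
$$R_k:=1-\frac1{S_k},\qquad S_k(z):=\frac1{1-w_k}+\sum_{j\ne k}\left(\frac1{1-\overline{\zeta_j}z}-\frac1{1-\overline{\zeta_j}\zeta_k}\right). \tag{6}$$
For $w\ne1$, the quantity
$$\operatorname{Re}\frac1{1-w}=\frac12+\frac{1-|w|^2}{2|1-w|^2}$$
is at least $1/2$ when $|w|\le1$, with equality when $|w|=1$. Hence $\operatorname{Re}S_k\ge1/2$ on $\mathbb D$, which means $|S_k-1|\le|S_k|$. The rational function $R_k$ is therefore bounded by one on $\mathbb D$, so it has no pole in $\overline{\mathbb D}$ and $\|R_k\|_\infty\le1$.

The sum in (6) vanishes at $\zeta_k$ and has a pole at every other $\zeta_j$. Thus $R_k(\zeta_k)=w_k$ and $R_k(\zeta_j)=1$ for $j\ne k$. Take $R:=R_0R_1\cdots R_m$. $\square$

**Theorem 4** ([5, Theorem 3])**.** Let $\zeta_0,\dots,\zeta_m\in\mathbb T$ be distinct, and consider $Q(F)=F(\zeta_0)$ and $\ell_k(F)=F(\zeta_k)$ on $\mathcal A(\mathbb D)$. Suppose that $a^\star$ minimizes $\|a\|_1$ among the vectors $a\in\mathbb C^m$ satisfying
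$$\sum_{k=1}^m a_kV_j(\zeta_k)=V_j(\zeta_0),\qquad j=1,\dots,n. \tag{7}$$
Then $\mu=1+\|a^\star\|_1$. Furthermore, $A^{\rm opt}(y):=\sum_k a^\star_ky_k$ is optimal among all maps from $\mathbb C^m$ to $\mathbb C$, and its error is $\mu\varepsilon$.

*Proof.* Put $\sigma:=\|a^\star\|_1$. By (7), the error $F(\zeta_0)-\sum_k a_k^\star F(\zeta_k)$ does not change when an element of $\mathcal V$ is subtracted from $F$. The triangle inequality then gives
$$|F(\zeta_0)-A^{\rm opt}(\mathcal L(F))|\le(1+\sigma)\operatorname{dist}(F,\mathcal V). \tag{8}$$
Taking $F\in\ker(\mathcal L)$ shows that $\mu\le1+\sigma$.

For the reverse inequality, equip $\mathbb C^m$ with the maximum norm, so that the functional $y\mapsto\sum_k a_ky_k$ has norm $\|a\|_1$. By the Hahn–Banach theorem, the restriction of $A^{\rm opt}$ to $\mathcal L(\mathcal V)$ has an extension to $\mathbb C^m$ of the same norm. The coefficients of this extension satisfy (7), so that norm is at least $\sigma$. It is attained on the compact unit ball of $\mathcal L(\mathcal V)$, and $A^{\rm opt}(\mathcal L(V))=V(\zeta_0)$ for $V\in\mathcal V$. After multiplication by a unimodular constant, we therefore have $V\in\mathcal V$ with
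$$V(\zeta_0)\ge\sigma,\qquad |V(\zeta_k)|\le1\quad(k=1,\dots,m).$$
Apply Lemma 3 with $w_0=-1$ and $w_k=V(\zeta_k)$ for $k\ge1$. The function $U:=V-R$ satisfies
$$\mathcal L(U)=0,\qquad \operatorname{dist}(U,\mathcal V)\le\|R\|_\infty\le1,\qquad U(\zeta_0)\ge1+\sigma.$$
Hence $\mu=1+\sigma$, and (8) is (1). $\square$

**Remark.** When $\mathcal V=\mathcal P_n$, the two functions $\pm\varepsilon U$ are rational, and every algorithm makes an error of at least $\mu\varepsilon$ on one of them. Restricting the model set to rational transfer functions therefore does not lower the optimal error.

### 4.2 Identification from points on the unit circle

The indicator for full identification needs no separate construction.

**Corollary 5** ([5, Lemma 4])**.** For evaluations at distinct points $\zeta_1,\dots,\zeta_m\in\mathbb T$ and for $Q$ the identity of $\mathcal A(\mathbb D)$,
$$\mu=1+\sup\{\|V\|_\infty : V\in\mathcal V,\ \|\mathcal L(V)\|_\infty\le1\}.$$

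*Proof.* If $\mathcal V\cap\ker(\mathcal L)\ne\{0\}$, both sides are infinite. Otherwise, the matrix of the system (7) has rank $n$, so a minimizer $a^\star$ exists for every $\zeta_0\in\mathbb T\setminus\{\zeta_1,\dots,\zeta_m\}$. We have
$$\|a^\star\|_1=\max\{|V(\zeta_0)| : V\in\mathcal V,\ \|\mathcal L(V)\|_\infty\le1\},$$
where "$\ge$" follows from (7) and "$\le$" from the function $V$ found above. Insert this in Theorem 4 and take the supremum over $\zeta_0$, which ranges over a dense subset of $\mathbb T$. $\square$

For polynomials and equispaced points, [5] estimates this supremum by quoting [12]. That estimate plays no part in either theorem and is not revisited here.

## 5 Conclusion

Both theorems of [5] have been proved directly from the definitions. The statements belong to [5], and the contribution of this note is the shorter route to them. The savings differ in the two settings.

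*Hardy space.* The shortest earlier route known to us combines [1, Theorem 2.8 and Remark 2.13] with [8, Theorem 2]. It establishes the existence of a constrained minimizer, computes its first variation, finds a Chebyshev ball for each data vector, and solves for the coefficients. The indicator comes from a singular value decomposition in orthonormal bases, which [5] converts to $G$ and $H$ by diagonalizing $H$. None of these steps occurs in the proof of Theorem 1, which consists of (3), (4), and (5). The gain lies in removing steps, since the geometric facts that remain were known.

*Disc algebra.* The earlier proof needs the general duality theorem of [4], extended to complex scalars in the appendix of [5], and then the Rudin–Carleson theorem. The first is replaced by one norm-preserving extension in $\mathbb C^m$, and the second by formula (6). No norm in the dual of $\mathcal A(\mathbb D)$ has to be computed, and no measure theory or limiting construction is involved.
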